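\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title[Learning Mixture Policies with Unknown Occupation Measures]{Sharp Sample Complexity of Learning Mixture Policies in Markov Decision Processes with Unknown Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a few base policies for a discounted Markov decision process with $n$ states, the dual approximate linear program selects the best policy whose occupation measure is an affine combination of theirs, with coefficients of norm at most $R$. Badiei Khuzani, Vasudevan, Ren and Xing state a query bound proportional to $\eps^{-4}$ for matching this policy to accuracy $\eps$, taking the occupation measures as given. We determine the number of queries when these measures must also be learned from the sampling oracle. Let $n\ge\eps^{-2}$ and $2\le R\le 1/\eps$, and fix the remaining parameters. Under their ergodicity assumption the minimax sample complexity is $\widetilde\Theta(nR^{6/5}\eps^{-4/5})$. Without it, the complexity is $\widetilde\Theta(nR/\eps)$. Both rates lie below the $n\eps^{-2}$ queries needed to find an optimal policy, and both reach that level at $R=1/\eps$. The first lower bound already holds with two actions and three base policies.
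\end{abstract}
\maketitle

\section{Introduction}

A Markov decision process (MDP) with many states is expensive to solve from simulations. With $n$ states and $m$ actions, an $\eps$-optimal policy requires on the order of $nm\eps^{-2}$ samples. When $d$ reasonable base policies are available, one may settle for their best combination. Banijamali \textit{et al.} \cite{BAGV} make the occupation measures of the base policies the columns of a feature matrix $\Psi$, and search over the combinations $\Psi\theta$ whose coefficients sum to one. The coefficients may be negative, so the result can be better than every base policy.

Badiei Khuzani \textit{et al.} \cite{KVRX} treat this approximate linear program (ALP) by a stochastic primal-dual method. They assume fast mixing, uniformly bounded ergodicity and a model-free sampling oracle. Their main theorem states that
\begin{equation}\label{eq:source}
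\frac{\tau_{\mathrm{mix}}^4\,nm\,\|\Psi\|_{*,2}^4}{(1-\gamma)^4\eps^4}
\end{equation}
rounds suffice, up to a constant. Here $\tau_{\mathrm{mix}}$ is the mixing time, $\gamma$ is the discount factor and $\|\Psi\|_{*,2}$ is an operator norm.

The bound \eqref{eq:source} does not charge for $\Psi$. Yet $\Psi$ depends on the transition kernel, and in the experiment of \cite{KVRX} it is estimated from $5\times10^7$ simulated steps before the algorithm runs for $10^3$ rounds. In fact all dependence on $n$ lies in this first step. If $\Psi$ is known and $\|\theta\|_1\le R$, one can estimate the cost of each base policy to within $\eps/(2R)$ and solve the ALP, using $\widetilde O(dR^2\eps^{-2})$ queries. We therefore ask how far \eqref{eq:source} can be improved when every query is counted.

\subsection{Main Contributions}
\begin{itemize}
\item We prove that under the mixing and ergodicity assumptions of \cite{KVRX}, every learner needs $\widetilde\Omega(nR^{6/5}\eps^{-4/5}/(1-\gamma))$ queries when $2\le R\le1/\eps$ and $n$ is large. Thus the factor $n$ cannot be removed, even for three base policies.
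\item We give an algorithm that attains these exponents of $n$, $R$ and $\eps$.
\item We show that without the ergodicity assumption the sharp rate is $nR/\eps$. It is attained by a primal-dual method applied to a recentered cost.
\item We show that sampling all state-action pairs equally often, which is minimax optimal for solving an MDP, cannot attain the exponent $4/5$.
\end{itemize}
Our upper bounds are polynomial in $d$, $m$, the horizon and the ergodicity constant. We do not determine the optimal dependence on these four parameters.

\subsection{Connections to Prior Works}
The dual ALP was analyzed by Abbasi-Yadkori \textit{et al.} \cite{ABM}, and the ergodicity assumption comes from Wang \cite{Wang}. The guarantees in \cite{ABM,BAGV,KVRX} are for exact features. For unknown features, the best bounds we know of come from general results on reinforcement learning and are of order $n\eps^{-2}$. Section \ref{sec:compare} reviews them.

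Several ingredients of our algorithms are borrowed. Taking a small greedy step and measuring its effect by the performance difference identity is the idea of conservative policy iteration \cite{KL}. Lower confidence bounds are standard in offline learning \cite{RZMJR}, although we apply them to an occupation measure instead of a value function. Our second algorithm combines recentering at a coarse value estimate \cite{SWWY}, a worst-case comparison with a baseline \cite{PGC}, and stochastic mirror descent for saddle points \cite{NJLS,Wang,JS}. The use of self-loops to gain a horizon factor in a lower bound follows \cite{AMK}.

\subsection{Paper Outline}
Section \ref{sec:prelim} defines the problem. Section \ref{sec:main} presents the algorithms and states the results, and Section \ref{sec:compare} compares them with earlier bounds. The proofs are in Section \ref{sec:proofs}, with three technical lemmas deferred to the appendix. Section \ref{sec:end} lists what remains open.

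\section{Preliminaries}\label{sec:prelim}

\textit{Notations and Definitions.} We write $[x]_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Inequalities, absolute values and $[\cdot]_+$ act entrywise on vectors, and $e_i$ is a coordinate vector. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors. For a function $f$ of state-action pairs and a policy $\pi$, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. For a vector $x\ge0$ indexed by state-action pairs, $\pi[x]$ is the policy with $\pi[x](a|s)\propto x(s,a)$. It is arbitrary at states where $x(s,\cdot)=0$.

\subsection{Markov Decision Processes}
An MDP has $n$ states, $m\ge2$ actions, a kernel $P$, costs $c(s,a)\in[0,1]$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Policies are stationary and may be randomized. The state distribution, occupation measure and cost of $\pi$ are
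\[
\mu^\pi=(1-\gamma)\alpha(I-\gamma P^\pi)^{-1},\qquad
\xi^\pi(s,a)=\mu^\pi(s)\pi(a|s),\qquad J(\pi)=\ip{\xi^\pi}{c}\in[0,1].
\]
For a function $F$ of the state, define
\[
(LF)(s,a)=\gamma\sum_{s'}P(s'|s,a)F(s')+(1-\gamma)\ip{\alpha}{F}-F(s).
\]
The definitions give
\begin{align}
\ip{\xi^\pi}{LF}&=0&&\text{for every }F,\label{eq:flow}\\
(f+LF)_\pi&\equiv\ip{\xi^\pi}{f}&&\text{for }F=(I-\gamma P^\pi)^{-1}f_\pi.\label{eq:poisson}
\end{align}
Let $V^\pi$ and $Q^\pi$ be the usual value functions, with values in $[0,H]$. The advantage is $A^\pi=Q^\pi-V^\pi=c+LV^\pi-J(\pi)$. By \eqref{eq:flow} it satisfies the performance difference identity
\begin{equation}\label{eq:pd}
J(\pi')-J(\pi)=\ip{\xi^{\pi'}}{A^\pi}.
\end{equation}
Let $J_\opt$ and $Q^\opt$ be the optimal cost and action-value function, and let $\Delta(s,a)=Q^\opt(s,a)-\min_{a'}Q^\opt(s,a')\ge0$. The \emph{optimality gap} of $\pi$ is
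\[
g(\pi)=J(\pi)-J_\opt=\ip{\xi^\pi}{\Delta}.
\]

\subsection{The Approximate Linear Program}
Let $\pi^1,\dots,\pi^d$ be the base policies, with state distributions $\mu^i$ and occupation measures $\psi^i$. Put $\Psi=[\psi^1,\dots,\psi^d]$ and $\Theta_R=\{\theta\in\mathbb R^d:\sum_i\theta_i=1,\ \|\theta\|_1\le R\}$, where $R\ge1$. The ALP of \cite{KVRX} is
\begin{equation}\label{eq:alp}
J_R=\min\{\ip{\Psi\theta}{c}:\ \theta\in\Theta_R,\ \Psi\theta\ge0\}.
\end{equation}
That paper allows any norm. For fixed $d$, the choice only changes $R$ by a constant factor. Let $\theta^*$ be a minimizer and let $\xi^*=\Psi\theta^*$. By \eqref{eq:flow},
\[
g^*:=J_R-J_\opt=\ip{\xi^*}{\Delta}.
\]
Throughout, the benchmark is $J_R$. It is in general different from the best cost among state-wise convex combinations of the base policies.

\subsection{Assumptions}
We keep the labels of \cite{KVRX}.
\begin{itemize}
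\item[(\textbf{A.1})] \textsc{(Mixing)} Every chain $P^\pi$ has total variation mixing time at most $\tau_{\mathrm{mix}}$, in the usual sense of convergence to its invariant law.
\item[(\textbf{A.2})] \textsc{(Ergodicity)} For a known $\kappa\ge1$, every policy and state satisfy
\[
\frac1{n\sqrt\kappa}\le\mu^\pi(s)\le\frac{\sqrt\kappa}{n}.
\]
\item[(\textbf{A.3})] \textsc{(Sampling Oracle)} The learner knows the states, the actions, $\gamma$, $\alpha$ and the base policies. It is not given $P$, $c$ or $\Psi$. A query $(s,a)$ returns $c(s,a)$ and an independent sample from $P(\cdot|s,a)$.
\end{itemize}
Our algorithms do not use (A.1), and all our hard instances satisfy it with $\tau_{\mathrm{mix}}=O(H)$.

\begin{definition}\textsc{(Minimax Sample Complexity)}
A learner \emph{succeeds} if it returns a policy $\widehat\pi$ with $J(\widehat\pi)\le J_R+\eps$. It may query adaptively and return any stationary policy. Given $n,m,d,\gamma,R,\eps$, let $T_\kappa$ be the least query budget with which some learner succeeds with probability at least $2/3$ on every instance satisfying (A.2). Define $T_\infty$ in the same way without (A.2).
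\end{definition}

\section{Algorithms and Their Sample Complexity}\label{sec:main}

Both algorithms use \emph{rollouts}. A rollout of $\pi$ follows $\pi$ and stops after each query with probability $1-\gamma$, so it uses $H$ queries on average. If it starts from $\alpha$, its last pair has law $\xi^\pi$. If it starts from $(s,a)$, then $H$ times its last cost is an unbiased estimate of $Q^\pi(s,a)$. Hence two rollouts give an unbiased estimate of $A^\pi(s,a)$ with values in $[-H,H]$.

\subsection{An Algorithm for Ergodic MDPs}
If the features are known to relative accuracy $p/R$, the usual rounding $\pi[[\widehat\Psi\theta]_+]$ can put spurious mass of order $p$ on bad actions. Algorithm \ref{alg:1} subtracts a confidence width before rounding. The error then becomes multiplicative: the optimality gap grows by a factor $1+O(p)$.

This factor is removed by one greedy step on a random fraction $p$ of the states. Since so few states change, their action values are needed only to accuracy $\eps/p$. The two stages cost about
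\[
\frac{nR^2}{p^2}\qquad\text{and}\qquad np\cdot\frac{p^2}{\eps^2}
\]
queries, and these are equal at $p=(R\eps)^{2/5}$.

\begin{algorithm}[ht]
\caption{Shrink, Select and Repair}\label{alg:1}
Set $p=(R\eps)^{2/5}$, $\sigma=p/(14\kappa^2)$, $\eta=\sigma/(6\kappa^2m)$ and $k_0=\lceil\log_2(8/\eps)\rceil$.
\begin{enumerate}
\item \emph{Estimate.} Use rollouts to find $\widehat\mu^i$ with $\|\widehat\mu^i-\mu^i\|_\infty\le\eta/(2Rn)$. Let $\widehat\Psi$ have columns $\widehat\mu^i(s)\pi^i(a|s)$.
\item \emph{Shrink.} Take a smallest $\eta/(2\sqrt\kappa)$-net of $\Theta_R$ in $\ell_1$. Let $\mathcal C$ consist of its points with $\widehat\Psi\theta\ge-\eta/n$. For $\theta\in\mathcal C$, put $x_\theta=[\widehat\Psi\theta-\eta/n]_+$ and $\pi_\theta=\pi[x_\theta]$.
\item \emph{Select.} Pick $\theta_0\in\mathcal C$. For $k=0,\dots,k_0-1$, estimate $\ip{x_\theta}{A^{\pi_{\theta_k}}}$ to within $\eps/8$ for all $\theta\in\mathcal C$, and let $\theta_{k+1}$ minimize the estimate. Put $\widetilde\pi=\pi_{\theta_{k_0}}$.
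\item \emph{Repair.} Put each state in a set $U$ independently with probability $p$. For $s\in U$ and all $a$, estimate $Q^{\widetilde\pi}(s,a)$ to within $\eps/(8p\sqrt\kappa)$.
\end{enumerate}
\textbf{Output:} the policy that minimizes the estimated $Q^{\widetilde\pi}$ on $U$ and equals $\widetilde\pi$ elsewhere.
\end{algorithm}

\subsection{A Primal-Dual Algorithm for General MDPs}
Algorithm \ref{alg:2} first learns $\Delta$ to a coarse accuracy $\beta$. The remaining error is treated as an adversarial vector $y$ with $\|y\|_\infty\le\beta$, whose effect on the $d$ base policies is measured separately. This leads to the Lagrangian
\begin{equation}\label{eq:lag}
\mathcal L(x,\theta;v,y)=\ip{x}{\widehat\Delta+y+Lv}+\ip{\theta}{z-\Psi^{T}y}.
\end{equation}
Its variation is proportional to $\beta$, so the saddle point is needed only to relative accuracy about $\eps/\beta$.

\begin{algorithm}[ht]
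\caption{Recentered Primal-Dual Method}\label{alg:2}
Set $\beta=\sqrt{\eps/R}$.
\begin{enumerate}
\item Find $\widehat Q$ with values in $[0,H]$ and $\|\widehat Q-Q^\opt\|_\infty\le\beta/2$. Put $\widehat\Delta(s,a)=\widehat Q(s,a)-\min_{a'}\widehat Q(s,a')$ and $\mathcal B=\{(s,a):\widehat\Delta(s,a)\le2H\beta\}$.
\item Use rollouts to find $z_i$ with $|z_i-\ip{\psi^i}{c-\widehat\Delta}|\le\eps/(4R)$ for each $i$.
\item Run stochastic mirror descent-ascent on \eqref{eq:lag}, with the gradient estimates of Appendix \ref{app:gap}. Minimize over distributions $x$ on $\mathcal B$ and over $\theta\in\Theta_R$. Maximize over $\|v\|_\infty\le3H^2\beta$ and $\|y\|_\infty\le\beta$. Let $(\bar x,\bar\theta,\bar v,\bar y)$ be the average iterate.
\end{enumerate}
\textbf{Output:} $\pi[\bar x]$, using an action in $\mathcal B$ wherever $\bar x(s,\cdot)=0$.
\end{algorithm}

\subsection{Analysis of Efficiency}

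\begin{proposition}\textsc{(Upper Bound with Ergodicity)}\label{prop:erg}
Assume \textup{(A.2)} and \textup{(A.3)}. Let $1\le R\le1/\eps$ and $n\ge40H/\eps$. Algorithm \ref{alg:1} succeeds with probability at least $0.9$ within a query budget of
\[
\widetilde O\Big(\kappa^9dm^2H^3\big(nR^{6/5}\eps^{-4/5}+\eps^{-2}\big)\Big).
\]
\end{proposition}

\begin{proposition}\textsc{(Upper Bound for All MDPs)}\label{prop:gen}
Assume \textup{(A.3)}, and let $R\ge1$ and $\eps<1$. Algorithm \ref{alg:2} succeeds with probability at least $0.9$ within a query budget of
\[
\widetilde O\Big(H^5\big(nmR\,\eps^{-1}+d^2R^2\eps^{-2}\big)\Big).
\]
\end{proposition}

For the lower bounds, write $\bar R=R\wedge\eps^{-1}$ and $\Lambda=\ln(e/(\bar R\eps))$.

\begin{proposition}\textsc{(Lower Bounds)}\label{prop:low}
There is a universal $c_0>0$, and for each $\kappa>1$ there is an $\eps_0>0$, such that the following hold for $\gamma\ge2/3$, $R\ge2$, $\eps\le\eps_0$ and $n\ge\eps^{-2}$.
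\begin{itemize}
\item[(i)] If $m\ge2$ and $d\ge3$, then $T_\kappa\ge c_0\,nH\bar R^{6/5}\eps^{-4/5}\Lambda^{-3/5}$.
\item[(ii)] If $m\ge3$ and $d\ge4$, then $T_\infty\ge c_0\,nH\bar R/\eps$.
\item[(iii)] In the setting of \textup{(i)}, a learner with budget $T$ that queries no pair more than $T/n$ times needs $T\ge c_0\,nH\bar R/(\eps\Lambda)$.
\end{itemize}
These bounds hold even if $c$ is known and \textup{(A.1)} holds with $\tau_{\mathrm{mix}}=O(H)$.
\end{proposition}

The three propositions yield the main result.

\begin{theorem}\textsc{(Minimax Sample Complexity of the Dual ALP)}\label{thm:main}
Fix $\gamma\in[2/3,1)$, $\kappa>1$, $m\ge3$ and $d\ge4$. For all sufficiently small $\eps$, all $R\ge2$ and all $n\ge\eps^{-2}$,
\[
T_\kappa=\widetilde\Theta\bigg(\frac{n\bar R^{6/5}}{\eps^{4/5}}\bigg)
\qquad\text{and}\qquad
T_\infty=\widetilde\Theta\bigg(\frac{n\bar R}{\eps}\bigg).
\]
The first formula needs only $m\ge2$ and $d\ge3$.
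\end{theorem}

\section{Comparison with Earlier Bounds}\label{sec:compare}

One can ignore the base policies and solve the whole MDP. In our normalization this takes $\widetilde O(nmH\eps^{-2})$ queries, spread evenly over the state-action pairs \cite{AMK,LWCGC}. For $R\ge1/\eps$ and $m=2$, Proposition \ref{prop:low}(i) matches this bound, including the factor $H$. A large radius thus makes three base policies as hard to compete with as all policies. For fixed $R$, part (iii) shows that even sampling loses a factor of nearly $\eps^{-1/5}$ under (A.2).

One can also use coverage, since $\xi^*$ is at most $dR$ times the average of the $\psi^i$. Rashidinejad \textit{et al.} \cite{RZMJR} and Xie \textit{et al.} \cite{XJWXB} obtain rates of order $n\eps^{-2}$ under single-policy coverage. The latter prove, for episodic MDPs, that interaction does not improve this order. Theorem \ref{thm:main} shows that lying in the span of the features is a much stronger property than being covered by them. The bound of Sim\~ao \textit{et al.} \cite{SLT} for improving on an estimated baseline also has order $nm\eps^{-2}$.

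Faster rates are known under margin or stability conditions \cite{HKU,DW}. Proposition \ref{prop:gen} requires neither. The closest precedent is the rate $n/\eps$ of Rajaraman \textit{et al.} \cite{RYJR} for imitation learning, where trajectories of the target policy are observed. Here there are no such trajectories, because the target is an unknown signed combination of the distributions that can be sampled.

\section{Proofs of Main Results}\label{sec:proofs}

In the upper bounds, each estimation step is given failure probability $0.01$. We abort an algorithm if it exceeds $100$ times our bound on its expected number of queries. By Markov's inequality this adds at most $0.01$ to the failure probability.

\subsection{Proof of Proposition \ref{prop:erg}}
For a policy $\pi$, let $b^\pi(s)=-\min_aA^\pi(s,a)\in[0,H]$.

\begin{lemma}\textsc{(Consequences of Ergodicity)}\label{lem:stab}
Assume \textup{(A.2)}.
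\begin{itemize}
\item[(a)] Let $\sum_i\theta_i=1$ and $x\ge0$. If $\sum_a|x(s,a)-(\Psi\theta)(s,a)|\le r/n$ for every $s$, then
$|x-\xi^{\pi[x]}|\le3\kappa^2r\,\xi^{\pi[x]}$.
\item[(b)] All policies $\pi,\pi'$ satisfy $\frac1n\sum_sb^\pi(s)\ge g(\pi)/\sqrt\kappa$ and
$\ip{\xi^{\pi'}}{|A^\pi|}\le g(\pi')+2\kappa g(\pi)$.
\end{itemize}
\end{lemma}

\emph{Shrinking.} Suppose that Step 1 attains its accuracy. Then for every $s$ and every $\theta\in\Theta_R$,
\[
\sum_a|(\widehat\Psi\theta-\Psi\theta)(s,a)|\le\frac{\eta}{2n}.
\]
For $\theta\in\mathcal C$ we also have $|x_\theta-\widehat\Psi\theta|\le\eta/n$. Lemma \ref{lem:stab}(a), with $r=2m\eta$, gives
\begin{equation}\label{eq:rel}
|x_\theta-\xi^{\pi_\theta}|\le\sigma\,\xi^{\pi_\theta}\qquad(\theta\in\mathcal C).
\end{equation}
Let $\theta^\circ$ be the net point nearest to $\theta^*$. Since $\psi^i\le\sqrt\kappa/n$, we have $|\widehat\Psi\theta^\circ-\xi^*|\le\eta/n$. Hence $\theta^\circ\in\mathcal C$ and $x_{\theta^\circ}\le\xi^*$. Write $g^\circ=g(\pi_{\theta^\circ})$. As $\Delta\ge0$, Eq. \eqref{eq:rel} yields
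\begin{equation}\label{eq:mult}
(1-\sigma)g^\circ\le\ip{x_{\theta^\circ}}{\Delta}\le g^*.
\end{equation}

\emph{Selection.} Write $g_k=g(\pi_{\theta_k})$ and $A_k=A^{\pi_{\theta_k}}$. By \eqref{eq:pd}, \eqref{eq:rel} and Lemma \ref{lem:stab}(b), every $\theta\in\mathcal C$ satisfies
\[
\big|\ip{x_\theta}{A_k}-(g(\pi_\theta)-g_k)\big|\le\sigma\big(g(\pi_\theta)+2\kappa g_k\big).
\]
Step 3 ensures $\ip{x_{\theta_{k+1}}}{A_k}\le\ip{x_{\theta^\circ}}{A_k}+\eps/4$. Therefore
\[
(1-\sigma)g_{k+1}\le(1+\sigma)g^\circ+4\kappa\sigma g_k+\eps/4.
\]
Since $\kappa\sigma\le1/14$, the factor $4\kappa\sigma/(1-\sigma)$ is below $1/2$. Iterating from $g_0\le1$ gives
\[
g(\widetilde\pi)\le2^{-k_0}+\frac{(1+\sigma)g^\circ+\eps/4}{1-5\kappa\sigma}.
\]
We have $1-7\kappa\sigma\le(1-\sigma)^2(1-5\kappa\sigma)$. Together with \eqref{eq:mult}, this shows that
\begin{equation}\label{eq:sel}
(1-7\kappa\sigma)\,g(\widetilde\pi)\le g^*+3\eps/8.
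\end{equation}

\emph{Repair.} As $pn\ge\eps n\ge40$, a Chernoff bound gives $|U|\le2pn$ with probability at least $0.99$. Let $X=\sum_{s\in U}b^{\widetilde\pi}(s)$. A sum of independent nonnegative variables $X_s$ satisfies
\[
\Prob(X\le\E X-t)\le\exp\Big(-t^2\big/\big(2\textstyle\sum_s\E X_s^2\big)\Big);
\]
see \cite{Maurer}. Here $\sum_s\E X_s^2\le H\,\E X$. Taking $t=\E X/2+5H$ shows that $X\ge\E X/2-5H$ with probability at least $1-e^{-5}$. By Lemma \ref{lem:stab}(b), $\E X\ge png(\widetilde\pi)/\sqrt\kappa$.

The action chosen at $s\in U$ has advantage at most $-b^{\widetilde\pi}(s)+\eps/(4p\sqrt\kappa)$. Outside $U$ the mean advantage is zero. By \eqref{eq:pd} and (A.2),
\[
g(\widehat\pi)\le g(\widetilde\pi)-\frac{X}{n\sqrt\kappa}+\frac{|U|\eps}{4pn}
\le\Big(1-\frac p{2\kappa}\Big)g(\widetilde\pi)+\frac{5H}n+\frac\eps2.
\]
Now $p/(2\kappa)=7\kappa\sigma$ and $5H/n\le\eps/8$. So \eqref{eq:sel} gives $g(\widehat\pi)\le g^*+\eps$, as required.

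\emph{Number of queries.} By Bernstein's inequality, Step 1 needs $\widetilde O(\sqrt\kappa\,nR^2\eta^{-2})$ rollouts per base policy. This is $\widetilde O(\kappa^9dm^2nR^2p^{-2})$ in total.

In each round of Step 3, draw uniform pairs $(s,a)$ with independent unbiased estimates $\widehat A$ of $A_k(s,a)$, and average $nm\,x_\theta(s,a)\widehat A$. The same samples serve all $\theta$. By \eqref{eq:rel}, each term has absolute value at most $2\sqrt\kappa\,mH$. Since $|\mathcal C|\le(1+4R\sqrt\kappa/\eta)^d$, Hoeffding's inequality shows that $\widetilde O(\kappa dm^2H^2\eps^{-2})$ rollouts suffice.

By Hoeffding's inequality again, Step 4 needs $\widetilde O(pnm\cdot\kappa H^2p^2\eps^{-2})$ rollouts. Finally, $R^2p^{-2}=p^3\eps^{-2}=R^{6/5}\eps^{-4/5}$, and each rollout costs $H$ queries on average. \qed

\subsection{Proof of Proposition \ref{prop:gen}}
Step 1 uses the following published result.

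\begin{lemma}\textsc{(Action-Value Estimation, \cite[Thm. 1]{AMK})}\label{lem:amk}
For $\beta,\rho\in(0,1)$, model-based value iteration with $O(nmH^3\beta^{-2}\ln(nm/\rho))$ queries returns $\widehat Q$ with $\|\widehat Q-Q^\opt\|_\infty\le\beta/2$, with probability at least $1-\rho$.
\end{lemma}

Thus Step 1 costs $\widetilde O(nmH^3R/\eps)$ queries. By Hoeffding's inequality, Step 2 costs $\widetilde O(dH^3R^2\eps^{-2})$. Suppose both attain their accuracies, and put $\zeta=\Delta-\widehat\Delta$. Then
\begin{equation}\label{eq:z}
\|\zeta\|_\infty\le\beta,\qquad|z_i-J_\opt-\ip{\psi^i}{\zeta}|\le\eps/(4R).
\end{equation}

\begin{lemma}\textsc{(Duality Gap)}\label{lem:gap}
Assume \eqref{eq:z}, and let
\[
G=\max_{v,y}\mathcal L(\bar x,\bar\theta;v,y)-\min_{x,\theta}\mathcal L(x,\theta;\bar v,\bar y)\ge0.
\]
Step 3 achieves $\E G\le\eps/200$ in $\widetilde O((nmH^4+d^2)R/\eps)$ rounds. Each round uses $O(H)$ queries on average.
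\end{lemma}

We bound the two terms of $G$. For the maximum, take $y=\zeta$ and $v=(I-\gamma P^{\widehat\pi})^{-1}\Delta_{\widehat\pi}$. On $\mathcal B$ we have $0\le\Delta\le3H\beta$, so this $v$ is admissible. By \eqref{eq:poisson} and \eqref{eq:z},
\begin{equation}\label{eq:max}
\max_{v,y}\mathcal L(\bar x,\bar\theta;v,y)\ge g(\widehat\pi)+J_\opt-\eps/4=J(\widehat\pi)-\eps/4.
\end{equation}

For the minimum, consider the MDP with kernel $P$ and cost $\widehat\Delta+\bar y$. All its costs are at least $-\beta$, and every state has an action of cost at most $\beta$. Its optimal value function $W$ therefore satisfies $\|W\|_\infty\le H\beta$. At an action attaining the Bellman minimum,
\[
\widehat\Delta(s,a)=W(s)-\bar y(s,a)-\gamma\sum_{s'}P(s'|s,a)W(s')\le(H+1+\gamma H)\beta=2H\beta.
\]
So this MDP has an optimal occupation measure $x$ supported on $\mathcal B$. The vector $\xi^*$ is a distribution satisfying \eqref{eq:flow}, and hence is also an occupation measure. Using $(x,\theta^*)$ and \eqref{eq:flow}, we obtain
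\begin{equation}\label{eq:min}
\min_{x,\theta}\mathcal L(x,\theta;\bar v,\bar y)
\le\ip{\xi^*}{\widehat\Delta+\bar y}+\ip{\theta^*}{z}-\ip{\xi^*}{\bar y}\le J_R+\eps/4.
\end{equation}
Eqs. \eqref{eq:max} and \eqref{eq:min} give $J(\widehat\pi)\le J_R+\eps/2+G$. By Lemma \ref{lem:gap} and Markov's inequality, $G\le\eps/2$ with probability at least $0.99$. \qed

\subsection{Proof of Proposition \ref{prop:low}}
We first describe the idea behind part (i). Many states have a risky action, which gains $\delta$ at a hidden minority of them and loses $\delta$ at the rest. The hidden set perturbs the features by a relative amount $u$. The ALP amplifies this perturbation and plays the risky action with probability $w\asymp Ru$, exactly on the hidden set. It gains $w\delta\asymp\eps$.

A learner can try to read the perturbation. The relevant samples cannot be aimed at chosen states, so this costs about $n/u^2$ queries. Alternatively, it can test a fraction $w$ of the states directly and commit fully to the good ones, at a cost of about $nw/\delta^2$. We choose parameters that equalize these costs and prove that no other strategy is much cheaper.

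\emph{The first family.} Let $K=2\lfloor n/14\rfloor$ and $q=(1-\gamma)/\gamma\le1/2$. Fix $u,\delta\in(0,1/10]$ and $\omega\in\{0,1\}^K$, and write $|\omega|=\sum_j\omega_j$. There are three layers of states:
$n-3K$ \emph{sources}; $2K$ \emph{decision states} $s_j^\pm$, for $1\le j\le K$; and two sets $\mathcal Y_0,\mathcal Y_1$ of $K/2$ \emph{terminals} each. The distribution $\alpha$ is uniform on the sources. The cost is $1$ on $\mathcal Y_1$ and $0$ elsewhere. Under every action, the chain stays put with probability $1-q$ and otherwise moves by the following kernel $M$.
\begin{itemize}
\item From a source, action $a\in\{0,1\}$ leads to $s_j^\pm$ with probability $(1\pm au\omega_j)/(2K)$.
\item From $s_j^+$, action $1$ leads to a uniform state of $\mathcal Y_0$ with probability $\frac12+\delta(2\omega_j-1)$, and to a uniform state of $\mathcal Y_1$ otherwise. All other moves from decision states lead to a uniform terminal.
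\item From a terminal, every action leads to a uniform source.
\end{itemize}
Any surplus actions copy action $0$, and any surplus base policies are duplicates.

In $\lceil3/q\rceil$ steps, the number of moves takes each of the values $1,2,3$ with probability bounded below by a universal constant. So, from any state and under any policy, the law at that time dominates a constant multiple of $\alpha$. This proves (A.1) with $\tau_{\mathrm{mix}}=O(H)$.

Since $\gamma q=1-\gamma$, the balance equations read
\begin{equation}\label{eq:bal}
2\mu^\pi(s')=\alpha(s')+\sum_{s,a}\xi^\pi(s,a)M(s'|s,a).
\end{equation}
Hence the three layers have masses $4/7$, $2/7$ and $1/7$. Moreover, $\mu^\pi$ is uniform on the sources and on each $\mathcal Y_i$. If $t$ is the average probability of action $1$ over the sources, then
\begin{equation}\label{eq:val}
\mu^\pi(s_j^\pm)=\frac{1\pm tu\omega_j}{7K},\qquad
\mu^\pi(\mathcal Y_1)=\frac1{14}-\frac\delta2\sum_j\xi^\pi(s_j^+,1)(2\omega_j-1).
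\end{equation}
In particular, for all $\pi$ and $s$,
\begin{equation}\label{eq:unif}
n\mu^\pi(s)=1+O(u+\delta+1/n).
\end{equation}

For $t\in\{0,\frac12,1\}$, the base policy $\pi^{(t)}$ plays action $1$ with probability $t$ at the sources and at every $s_j^+$. Otherwise it plays action $0$. These policies do not depend on $\omega$. Let $\psi^{(t)}$ be their occupation measures, and consider the second difference
\[
D=\psi^{(0)}-2\psi^{(1/2)}+\psi^{(1)}.
\]
At the sources and at $s_j^-$, the entries of $\psi^{(t)}$ are affine in $t$, so $D$ vanishes there. By \eqref{eq:val},
\[
D(s_j^+,1)=-D(s_j^+,0)=\frac{u\omega_j}{14K}.
\]
Let $0<\lambda\le(R-1)/4$, and suppose that $w:=\lambda u/2\le1$. Then $\psi^{(0)}+\lambda D$ is the occupation measure of the policy that plays action $1$ at $s_j^+$ with probability $w\omega_j$, and action $0$ otherwise. Indeed, the two vectors agree on the first two layers, and \eqref{eq:bal} determines the third layer linearly from the second. The coefficients $(1+\lambda,-2\lambda,\lambda)$ belong to $\Theta_R$, so
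\begin{equation}\label{eq:bench}
J_R\le\frac1{14}-\frac{\delta w|\omega|}{14K}.
\end{equation}

For the learner's policy, put $r_j=\widehat\pi(1|s_j^+)$. Let $Z_j=1+u$ if $\omega_j=1$ and $Z_j=-1$ otherwise, and let $S=\sum_jr_jZ_j$. Eq. \eqref{eq:val} gives
\begin{equation}\label{eq:fam1}
J(\widehat\pi)\ge\frac1{14}-\frac{\delta S}{14K}.
\end{equation}

\emph{The second family.} Add an action $2$, which copies action $0$ except at the sources. There it moves to $s_j^+$ with probability $w/(2K)$ and to $s_j^-$ with probability $(2-w)/(2K)$. At the sources, action $2$ is free and every other action now costs $1$. Add a fourth base policy that plays $2$ at the sources and $0$ elsewhere, and call its occupation measure $\psi^\bullet$. Assumption (A.1), Eq. \eqref{eq:bal} and the second formula of \eqref{eq:val} remain valid.

We have $\psi^\bullet(s_j^+,0)=w/(7K)$. As before, $\psi^\bullet+\lambda D$ is an occupation measure with coefficients in $\Theta_R$. Its policy plays $2$ at the sources and $\omega_j$ at $s_j^+$. Thus \eqref{eq:bench} holds again.

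Suppose $\widehat\pi$ avoids action $2$ with average probability $f$ over the sources. It pays $4f/7$ there, and $|\mu^{\widehat\pi}(s_j^+)-w/(7K)|\le2f/(7K)$. Therefore
\begin{equation}\label{eq:fam2}
J(\widehat\pi)\ge\frac1{14}+\frac{4f}7-\frac{\delta f}7-\frac{\delta w}{14K}\sum_jr_j(2\omega_j-1)
\ge\frac1{14}-\frac{\delta wS}{14K}.
\end{equation}

\emph{What the learner can achieve.} Let the $\omega_j$ be independent with $\Prob(\omega_j=1)=1/9$.

\begin{lemma}\textsc{(Limit on Adaptive Sampling)}\label{lem:info}
In either family, suppose that $Nu^2\le1/12$ and that the learner has a budget $T\le KN/q$. Put
\[
\chi=e^{-N/3}+e^{-1/(16Nu^2)}+255N\delta^2.
\]
Then $S\le15+110K\chi$ with probability at least $0.98$. If no pair is queried more than $T/n$ times and $N\delta^2\le1/120$, the last term of $\chi$ may be replaced by $e^{-N/3}+e^{-1/(400N\delta^2)}$.
\end{lemma}

We always choose parameters with $\delta w=280\eps$. For large $K$, we have $|\omega|\ge K/10$ with probability at least $0.99$. On this event \eqref{eq:bench} gives $J_R\le\frac1{14}-2\eps$. By \eqref{eq:fam1} and \eqref{eq:fam2}, success then requires $S\ge Kw/20$ in the first family and $S\ge K/20$ in the second. Suppose that $Kw\ge400$ and
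\begin{equation}\label{eq:need}
\chi\le10^{-4}w\ \text{ in the first family},\qquad\chi\le10^{-4}\ \text{ in the second}.
\end{equation}
Lemma \ref{lem:info} then bounds the success probability, averaged over $\omega$, by $0.03$. So every learner that succeeds with probability $2/3$ for all $\omega$ needs more than $KN/q=\Omega(nHN)$ queries.

\emph{Choice of parameters.} Let $\varrho_0\le1/8$ be a sufficiently small universal constant, and set
\[
\lambda=\frac{R-1}4\wedge\frac{\varrho_0}\eps,\qquad\varrho=\lambda\eps\le\varrho_0,\qquad\ell=\ln(1/\varrho).
\]
For $\eps\le4\varrho_0$ we have $\lambda\ge1/4$, $\lambda\ge\varrho_0\bar R$ and $\ell=O(\Lambda)$. In each case we specify $w$ and $N$, and take $u=2w/\lambda$ and $\delta=280\eps/w$.

(i) Use the first family with $w=100\varrho^{2/5}\ell^{-1/5}$ and
\[
N=\frac1{16u^2\ell}=\frac{\lambda^{6/5}\eps^{-4/5}\ell^{-3/5}}{640000}.
\]
Then $e^{-1/(16Nu^2)}=\varrho$ and $255N\delta^2=255\cdot1225\,\varrho^2/(w^4\ell)<4\cdot10^{-5}w$. Also $N\ge1/(1024w^2\ell)$. So both $\varrho$ and $e^{-N/3}$ are $o(w)$ as $\varrho\to0$, and \eqref{eq:need} holds.

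(ii) Use the second family with $w=\sqrt{140\varrho}$, so that $u^2=\delta^2=560\eps/\lambda$. Take $N=10^{-7}u^{-2}=\Omega(\lambda/\eps)$. Then $255N\delta^2<3\cdot10^{-5}$, and \eqref{eq:need} holds for small $\eps$.

(iii) Use the first family with $w,u,\delta$ as in (ii), and take $N=1/(400u^2\ell)=\Omega(\lambda/(\eps\ell))$. The second form of Lemma \ref{lem:info} gives $\chi\le2e^{-N/3}+2\varrho$. This is $o(w)$ as $\varrho\to0$, because $N=\Omega(1/(\varrho\ell))$.

In all three cases, $\eps/4\le w\le1$ once $\varrho_0$ is small. Hence $Kw\ge400$ for small $\eps$. Also $u,\delta=O(\eps^{2/5})$, uniformly in $R$. For $\eps\le\eps_0(\kappa)$ we therefore have $u,\delta\le1/10$, and by \eqref{eq:unif} the first family satisfies (A.2). \qed

\subsection{Proof of Theorem \ref{thm:main}}
The lower bounds are parts (i) and (ii) of Proposition \ref{prop:low}. For $R\le1/\eps$, apply Propositions \ref{prop:erg} and \ref{prop:gen}. The condition $n\ge\eps^{-2}$ absorbs their additive terms, and it implies $n\ge40H/\eps$ for small $\eps$. For $R>1/\eps$, apply Lemma \ref{lem:amk} with $\beta=\eps$ and act greedily. Every chosen action has $\Delta\le\eps$, so $J(\widehat\pi)\le J_\opt+\eps\le J_R+\eps$ after $\widetilde O(nmH^3\eps^{-2})$ queries. \qed

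\section{Concluding Remarks}\label{sec:end}

Once the features are paid for, restricting attention to mixtures of a few base policies does not remove the linear dependence on the number of states. For a fixed radius, it lowers the cost per state from $\eps^{-2}$ to $\eps^{-1}$, and to $\eps^{-4/5}$ under uniformly bounded ergodicity. Neither exponent can be improved.

The sharp dependence on $H$, $d$, $m$ and $\kappa$ remains open, as do the logarithmic factors. Algorithm \ref{alg:1} enumerates a net, so its running time is exponential in $d$ although its query count is not. Finally, our lower bounds concern learners that fix a policy after their queries. They do not apply to planners that keep calling the oracle while the policy runs.

\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:stab}}
Fix a function $F$ and a policy $\pi$. Put $h=(LF)_\pi$, $h^+=\max_aLF(\cdot,a)$ and $h^-=\min_aLF(\cdot,a)$. Let $\mu^+$ be the state distribution of a policy that attains the maximum. By \eqref{eq:flow}, $\ip{\mu^+}{h^+}=0$. So (A.2) gives
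\[
\frac1{n\sqrt\kappa}\sum_s(h^+-h)(s)\le\ip{\mu^+}{h^+-h}=-\ip{\mu^+}{h}\le\frac{\sqrt\kappa}n\sum_s[-h(s)]_+.
\]
In the same way, $\sum_s(h-h^-)(s)\le\kappa\sum_s[h(s)]_+$. Adding the two bounds yields
\begin{equation}\label{eq:osc}
\sum_s(h^+-h^-)(s)\le\kappa\|h\|_1.
\end{equation}

(a) Let $\pi=\pi[x]$. Let $\nu$ and $\nu_x$ be the state marginals of $\Psi\theta$ and $x$, so that $\sum_s\nu(s)=1$ and $|\nu-\nu_x|\le r/n$. Put $E(s,a)=(\Psi\theta)(s,a)-\nu(s)\pi(a|s)$. Each row $E(s,\cdot)$ sums to zero and has $\ell_1$ norm at most $2r/n$.

Fix a state $s_0$ and take $F=(I-\gamma P^\pi)^{-1}e_{s_0}$. By \eqref{eq:poisson}, $h=\mu^\pi(s_0)\mathbf 1-e_{s_0}$, and so $\|h\|_1\le2\sqrt\kappa$. By \eqref{eq:flow},
\[
0=\ip{\Psi\theta}{LF}=\mu^\pi(s_0)-\nu(s_0)+\ip{E}{LF}.
\]
Since the rows of $E$ sum to zero, \eqref{eq:osc} gives
\[
|\ip{E}{LF}|\le\frac rn\sum_s(h^+-h^-)(s)\le\frac{2\kappa^{3/2}r}n.
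\]
Hence $|\nu_x(s_0)-\mu^\pi(s_0)|\le3\kappa^{3/2}r/n\le3\kappa^2r\,\mu^\pi(s_0)$. Multiplying by $\pi(a|s_0)$ proves (a).

(b) Let $\bar b=\frac1n\sum_sb^\pi(s)$. Eq. \eqref{eq:pd} with an optimal $\pi'$ gives $g(\pi)\le\sqrt\kappa\,\bar b$. With $\pi'$ greedy for $A^\pi$, it gives $g(\pi)\ge\bar b/\sqrt\kappa$. Finally, $|A^\pi(s,a)|\le A^\pi(s,a)+2b^\pi(s)$. So every $\pi'$ satisfies
\[
\ip{\xi^{\pi'}}{|A^\pi|}\le g(\pi')-g(\pi)+2\sqrt\kappa\,\bar b\le g(\pi')+2\kappa g(\pi).
\]
This proves (b). \qed

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}
Run $T_0\ge nm\ln(nm)$ rounds, and put $B=3H^2\beta$. The function $\mathcal L$ is affine in $(x,\theta)$ and in $(v,y)$. Hence $T_0G$ is the sum of the regrets of the four variables with respect to their true partial gradients.

Let $\widehat\Gamma_t$ be a conditionally unbiased estimate of the gradient $\Gamma_t$ of one variable. The expected true regret of that variable is at most its expected regret on the estimates, plus the noise term
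\[
\E\sup_o\Big|\Big\langle\sum_t(\widehat\Gamma_t-\Gamma_t),o\Big\rangle\Big|,
\]
where $o$ ranges over its domain. This is because the inner products of the noise with the iterates have mean zero. Adding a constant vector to the gradient of $x$ or $\theta$ does not change the regret. Below, $s'$ is drawn from $\gamma P(\cdot|s,a)+(1-\gamma)\alpha$.

\emph{The variables $v,y,\theta$.} Use projected gradient steps. Suppose the domain lies in the Euclidean ball of radius $\rho_1$ about the origin, and the estimates have norm at most $\rho_2$. With step size $\rho_1/(\rho_2\sqrt{T_0})$, the regret on the estimates is $O(\rho_1\rho_2\sqrt{T_0})$ \cite{Hazan}. The noise term obeys the same bound, by orthogonality of martingale differences. The estimates are as follows.
\begin{itemize}
\item For $v$, draw $(s,a)\sim x_t$ and use $e_{s'}-e_s$. Here $\rho_1=B\sqrt n$ and $\rho_2=2$.
\item For $y$, draw $i$ with probability $|\theta_{t,i}|/\|\theta_t\|_1$ and then $(s,a)\sim\psi^i$. Use $x_t-\|\theta_t\|_1\operatorname{sgn}(\theta_{t,i})e_{(s,a)}$. Here $\rho_1=\beta\sqrt{nm}$ and $\rho_2=2R$.
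\item For $\theta$, draw $i$ uniformly and then $(s,a)\sim\psi^i$. Use $z-z_1\mathbf 1-d\,y_t(s,a)e_i$. By \eqref{eq:z} and $\eps/R\le\beta$, we have $\|z-z_1\mathbf 1\|_\infty\le3\beta$. So $\rho_1=R$ and $\rho_2=4d\beta$.
\end{itemize}

\emph{The variable $x$.} Draw $(s,a)$ uniformly from $\mathcal B$ and use
\[
\widehat\Gamma_t=|\mathcal B|\big(3B+\widehat\Delta(s,a)+y_t(s,a)+v_t(s')-v_t(s)\big)e_{(s,a)}.
\]
Each coordinate lies in $[0,6nmB]$ and has conditional second moment at most $36nmB^2$. On nonnegative losses, exponential weights with step size $\iota$ and a uniform start has regret at most $\ln(nm)/\iota+\iota\sum_t\ip{x_t}{\widehat\Gamma_t^{\,2}}$ \cite{Hazan}. For $\iota=B^{-1}\sqrt{\ln(nm)/(nmT_0)}$, this has expectation $O(B\sqrt{nmT_0\ln(nm)})$. The noise term is a maximum over at most $nm$ coordinates. Since $T_0\ge nm\ln(nm)$, Bernstein's inequality for martingales gives it the same bound.

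Summing the four contributions,
\[
\E G=O\Big(\beta\big(H^2\sqrt{nm\ln(nm)}+R\sqrt{nm}+dR\big)\big/\sqrt{T_0}\Big).
\]
As $\beta^2=\eps/R$, it suffices to take $T_0=C(nmH^4\ln(nm)+d^2)R/\eps$ with a large universal $C$. Each round uses two rollouts and at most two further queries. \qed

\subsection{Proof of Lemma \ref{lem:info}}
Include the learner's random seed in the transcript. The probability of each answer of the oracle depends on at most one coordinate of $\omega$. Given the transcript, the $\omega_j$ are therefore independent, and the odds of $\omega_j=1$ are $W_jW_j'/8$. Here $W_j$ is the likelihood ratio of the moves into $\{s_j^+,s_j^-\}$ under action $1$, and $W_j'$ is that of the moves out of $s_j^+$ under action $1$. Call $j$ \emph{marked} if $W_j>2$ or $W_j'>2$.

\emph{Unmarked indices.} If $j$ is unmarked, then $\omega_j=1$ has posterior probability at most $1/3$. Given the transcript, the mean of $e^{r_jZ_j/3}$ is then at most
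\[
\tfrac13e^{1.1r_j/3}+\tfrac23e^{-r_j/3}\le1.
\]
The last inequality holds at $r_j=0$ and $r_j=1$, and hence on $[0,1]$ by convexity. By independence and Markov's inequality, the unmarked indices contribute more than $15$ to $S$ with probability at most $e^{-5}<0.01$.

Each marked index contributes at most $1.1$. It remains to show that the expected number of marked indices is at most $K\chi$, for then there are at most $100K\chi$ of them with probability at least $0.99$. We prove this conditionally on $\omega$.

\emph{Evidence from the sources.} Let $N_j$ count the moves that enter $W_j$. Whatever the learner does, each query produces such a move with conditional probability at most $q/K$. So $\Prob(N_j>2N)\le e^{-N/3}$.

Record these moves as signs $X_1,X_2,\dots$, with $X_k=\pm1$ for arrival at $s_j^\pm$. The signs may be drawn in advance, independently and with mean $u\omega_j$. Then
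\[
\ln W_j=\sum_{k\le N_j}\ln(1+uX_k)\le u\sum_{k\le N_j}(X_k-u\omega_j)+N_ju^2.
\]
If $N_j\le2N$, the last term is at most $1/6$. In that case $W_j>2$ forces one of the first $2N$ centered partial sums to exceed $1/(2u)$. Hoeffding's maximal inequality now gives
\[
\Prob(W_j>2)\le e^{-N/3}+e^{-1/(16Nu^2)}.
\]

\emph{Evidence from the decision states.} Let $N_j'$ count the moves that enter $W_j'$. Every query moves with probability $q$, so $\sum_j\E N_j'\le qT\le KN$. Record these moves as signs, with $+1$ for arrival in $\mathcal Y_0$. Each sign has mean $2\delta(2\omega_j-1)$. Let $Y_j$ be the sum of the centered signs. It is the final value of a martingale indexed by the queries, and $\E Y_j^2\le\E N_j'$.

The logarithm of $W_j'$ is the sum of the signs multiplied by $\ln\frac{1+2\delta}{1-2\delta}\le5\delta$. Hence $W_j'>2$ implies
\begin{equation}\label{eq:local}
5\delta Y_j+10\delta^2N_j'>\ln2>\tfrac23.
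\end{equation}
One of the two terms must exceed $1/3$. The inequalities of Chebyshev and Markov give $\Prob(W_j'>2)\le(225+30)\delta^2\,\E N_j'$. Summing over $j$ proves the first form of the lemma.

Finally, suppose that no pair is queried more than $T/n$ times. Then $N_j'$ is dominated by a binomial variable of mean at most $N$, so $\Prob(N_j'>2N)\le e^{-N/3}$. If $N_j'\le2N$ and $N\delta^2\le1/120$, then \eqref{eq:local} forces $Y_j>1/(10\delta)$. By Hoeffding's maximal inequality this has probability at most $e^{-1/(400N\delta^2)}$, which proves the second form. \qed

\end{document}
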